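# ON THE COMPLEMENTARITY PROBLEMS THAT ARE STRONGLY MONOTONE WITH RESPECT TO A CHANGE OF VARIABLE

Claude

*Autonomous unpublished manuscript*

We ask when a mapping on a closed convex cone in a Hilbert space is Lipschitz and strongly monotone, in the sense of Isac, with respect to some face-preserving homeomorphism of the cone. A necessary and sufficient condition is given in terms of solvability and an energy inequality on finite networks. On the nonnegative orthant we obtain an explicit criterion for matrices of order at most three, and we construct such a homeomorphism for hidden Minkowski matrices of every order.

## 1.

This paper concerns a converse to Isac's existence theorem [10] for the implicit complementarity problem.

Let $H$ be a real Hilbert space, $K\subset H$ a closed convex cone and $K^*$ its dual. For $f:K\to H$, $g:K\to K$ and $q\in H$, the problem is

$$(\mathrm{I.C.P.})_q\quad\left\|\begin{array}{l}\text{find } x\in K \text{ such that}\\ f(x)+q\in K^* \text{ and } \langle g(x),f(x)+q\rangle=0.\end{array}\right.$$

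When $g$ is the identity, this is the ordinary complementarity problem $(\mathrm{C.P.})_q$.

Write $\delta f=f(x)-f(x')$, and similarly for other mappings. By Isac's theorem, $(\mathrm{I.C.P.})_q$ has exactly one solution if $g$ is a homeomorphism of $K$ onto itself and

$$\|\delta f\|\le k\|\delta g\|,\qquad \langle\delta f,\delta g\rangle\ge c\|\delta g\|^2\qquad(x,x'\in K),\tag{1}$$

where $k,c>0$ and $k^2<2c$. The last inequality can always be arranged by multiplying $g$ by a large constant.

In [10], and in later existence results such as [4] and [11], the mapping $g$ belongs to the data. Here it is the unknown. Put

$$N(x)=\{w\in K^*:\langle x,w\rangle=0\}.$$

The problems $(\mathrm{I.C.P.})_q$ and $(\mathrm{C.P.})_q$ have the same solutions for every $q$ exactly when $N(g(x))=N(x)$ for all $x\in K$. We call such a $g$ *face-preserving*. We call $f$ *monotonizable* if (1) holds for some $k,c>0$ and some face-preserving homeomorphism $g$ of $K$ onto itself. The single substitution $y=g(x)$ then makes all the problems $(\mathrm{C.P.})_q$ strongly monotone.

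*Which mappings are monotonizable? In particular, which matrices are monotonizable on $\mathbb R^n_+$?*

For linear $g$ on the orthant the answer is classical. Such a $g$ is a positive diagonal matrix $D$, and (1) for a matrix $M$ says that $DM+M^TD$ is positive definite, that is, $M$ is diagonally stable [2]. Diagonal rescaling of linear complementarity problems has recently been studied by E.-Nagy and Végh [8].

A second well-behaved class of P-matrices, the hidden Minkowski matrices, comes from linear programming and least elements rather than from inner products [12], [14-16]. Its members need not be diagonally stable.

Nonlinear monotone mappings between cones occur in optimal transport [5], where a Jacobian is prescribed instead of a correspondence of faces. We know of no earlier treatment of the question above for nonlinear $g$.

We prove three results.

- Theorem 1 characterizes the monotonizable mappings on any closed convex cone. It also determines the best constant in the estimate behind Isac's contraction argument.
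- Theorem 2 gives a finite criterion for matrices of order at most three. It excludes some P-matrices and admits some unstable ones. Imposed under all changes of sign of the coordinates, it becomes Cain's criterion for the D-stability of a P-matrix.
- Theorem 3 shows that every hidden Minkowski matrix, and its transpose, is monotonizable. Thus Isac's theorem covers both of the classes just mentioned.

For general matrices of order four or more, our criterion involves networks of all sizes, and we do not obtain a finite test.

## 2.

It is convenient to replace (1) by the inequality

$$\|\delta g-\delta f\|\le\rho\,\|\delta g\|\qquad(x,x'\in K),\tag{2}$$

where $0\le\rho<1$. If (1) holds, then $\|\lambda\delta g-\delta f\|^2\le(\lambda^2-2c\lambda+k^2)\|\delta g\|^2$, so a large multiple of $g$ satisfies (2). Conversely, (2) gives (1) with $k=1+\rho$ and $c=1-\rho$, and also

$$(1-\rho)\|\delta g\|\le\|\delta f\|\le(1+\rho)\|\delta g\|.\tag{3}$$

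Two classical results will be used.

(K) *Kirszbraun's theorem* (see [13]). A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant.

(A) *The convex alternative* [9]. Let $d_1,\dots,d_m$ be real convex functions on a convex set $Y$. If every convex combination of them has infimum at most $0$, then for every $\eta>0$ there is $y\in Y$ with $d_a(y)<\eta$ for all $a$.

For $x\in K$ define the closed convex cone

$$F(x)=\{y\in K:\langle y,w\rangle=0\text{ for all }w\in N(x)\}.$$

A face-preserving mapping satisfies $g(x)\in F(x)$. The following theorem allows us to impose only this convex constraint on $g$.

**THEOREM.** [*Surjectivity*] *Let $f:K\to H$ be one to one, and suppose that $(\mathrm{C.P.})_q$ is solvable for every $q$. If $g$ satisfies (2) and $g(x)\in F(x)$ for all $x\in K$, then $g$ is a face-preserving bijection of $K$.*

**Proof.** By (3), $g$ is one to one. By (K), the mapping $g(x)\mapsto g(x)-f(x)$ extends to a $\rho$-contraction $U$ of $H$. Then $T=\mathrm{Id}-U$ is strongly monotone and $T\circ g=f$.

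Take $y\in K$ and $w\in N(y)$. Put $q=w-T(y)$, let $x$ solve $(\mathrm{C.P.})_q$, and put $w'=f(x)+q$. Since $w'\in N(x)\subset N(g(x))$,

$$\langle T(g(x))-T(y),\,g(x)-y\rangle=\langle w'-w,\,g(x)-y\rangle=-\langle w',y\rangle-\langle w,g(x)\rangle\le0.$$

Hence $g(x)=y$ and $w=w'\in N(x)$. The choice $w=0$ shows that $g$ is onto. As $x$ is determined by $y$, we also obtain $N(g(x))\subset N(x)$. □

**DEFINITIONS.** 1) A *network* is a finite set $V$ with weights $\omega_{ab}=\omega_{ba}\ge0$. For $u,v\in H^V$ put

$$(Lu)_a=\sum_b\omega_{ab}(u_a-u_b),$$

$$E(u,v)=\sum_a\langle(Lu)_a,v_a\rangle=\tfrac12\sum_{a,b}\omega_{ab}\langle u_a-u_b,v_a-v_b\rangle,$$

and $E(u)=E(u,u)$. For $x\in K^V$, the family $(f(x_a))_{a\in V}$ is denoted by $f(x)$.

2) A pair $(x,q)\in K^V\times H^V$ is a *subsolution* if

$$\big\langle (L(f(x)+q))_a,\,y\big\rangle\le0\qquad\text{for all }a\in V,\ y\in F(x_a).$$

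By (3), a monotonizable mapping is a homeomorphism onto its image, so the first assumption below costs nothing.

**THEOREM 1.** *Let $f:K\to H$ be a homeomorphism onto its image, and let $0\le\rho<1$. The following are equivalent:*

*1) some face-preserving homeomorphism $g$ of $K$ onto itself satisfies (2);*

*2) $(\mathrm{C.P.})_q$ is solvable for every $q\in H$, and every subsolution $(x,q)$ on every network satisfies*

$$(1-\rho^2)\,E(f(x))\le E(q).\tag{4}$$

*In particular, $f$ is monotonizable if and only if 2) holds for some $\rho<1$.*

**Proof.** Put $h=(1-\rho^2)g$. Squaring (2) and multiplying by $1-\rho^2$, we see that (2) is equivalent to

$$\|\delta h\|^2-2\langle\delta f,\delta h\rangle+(1-\rho^2)\|\delta f\|^2\le0.\tag{5}$$

Assume 1), and let $P_K$ be the projection onto $K$. The mapping $y\mapsto P_K\big(y-f(g^{-1}(y))-q\big)$ is a $\rho$-contraction of $K$. As in [10], its fixed point $y$ gives the solution $g^{-1}(y)$ of $(\mathrm{I.C.P.})_q$, and hence of $(\mathrm{C.P.})_q$.

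If $(x,q)$ is a subsolution, then $E(f(x)+q,h(x))\le0$, because $h(x_a)\in F(x_a)$. Summing (5) over the network gives

$$(1-\rho^2)E(f(x))\le 2E(f(x),h(x))-E(h(x))\le-2E(q,h(x))-E(h(x))\le E(q).$$

Now assume 2). Let $V\subset K$ be a finite set containing $0$. Put $x_a=a$, $u=f(x)$ and $Y=\prod_{a\in V}F(a)$. On $Y$ consider the convex functions

$$d_{ab}(y)=\|(y_a-y_b)-(u_a-u_b)\|^2-\rho^2\|u_a-u_b\|^2.$$

Fix any weights on $V$. The quotient of $H^V$ by the kernel of $E$ is a Hilbert space with inner product $E$. Let $z\in H^V$ represent the projection of $u$ onto the closure of the image of the cone $Y$. Then

$$E(u-z,z)=0,\qquad E(u-z,y)\le0\quad(y\in Y).$$

Taking $y$ with a single nonzero component shows that $(x,-z)$ is a subsolution. By (4),

$$E(z-u)-\rho^2E(u)=(1-\rho^2)E(u)-E(z)\le0.$$

Therefore $\inf_Y\sum\omega_{ab}d_{ab}\le0$ for every choice of weights.

By (A), for each $\eta\in(0,1)$ there is $y\in Y$ with all $d_{ab}(y)<\eta$. The set $F(0)=K\cap(-K)$ is a subspace contained in every $F(a)$. We may thus subtract $y_0$ from every component and assume $y_0=0$. The inequality $d_{a0}(y)<1$ then gives

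$$\|y_a\|\le 2\|f(a)-f(0)\|+1.$$

For each $a\in K$, the part of $F(a)$ obeying this bound is weakly compact. In the product of these sets over all $a\in K$, the conditions $d_{ab}\le\eta$, with $a,b\in K$ and $\eta>0$, define closed sets. We have just proved that they have the finite intersection property.

A common point is a mapping $h$ that satisfies (5) and has $h(a)\in F(a)$ for every $a$. By the surjectivity theorem, $g=h/(1-\rho^2)$ is a face-preserving bijection. By (3) it is a homeomorphism. □

**REMARK.** The passage from inequalities on weighted graphs to a Lipschitz mapping follows the extension arguments of Minty [13] and Ball [1]. In our setting no value of the mapping is prescribed, and every value is confined to a face.

## 3.

From now on $K=\mathbb R^n_+$ and $f(x)=Mx$, where $M=(m_{ij})$. A mapping $g:K\to K$ is face-preserving exactly when $g(x)$ and $x$ always have the same support. We write $e_i$ for the unit vectors and $a^+=\max(a,0)$.

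Recall that $M$ is a *P-matrix* if all its principal minors are positive. This holds if and only if every $z\ne0$ has an index $i$ with $z_i(Mz)_i>0$. For a P-matrix, $(\mathrm{C.P.})_q$ is solvable for every $q$. Principal submatrices, Schur complements and transposes of P-matrices are P-matrices. These facts are in [6].

**DEFINITION.** For $\varepsilon>0$ consider the quadratic form

$$Q_\varepsilon(z,\gamma)=\langle Mz,\gamma\rangle-\varepsilon\|z\|^2-\varepsilon\|\gamma\|^2.$$

Let $X$ be a union of closed faces of $K$. A mapping $g:X\to\mathbb R^n$ is *admissible* if

(i) $g_i(x)=0$ whenever $x_i=0$;

(ii) for some $\varepsilon>0$, $Q_\varepsilon(x-x',\,g(x)-g(x'))\ge0$ for all $x,x'\in X$.

Condition (ii) is equivalent to saying that $g$ is Lipschitz and $M^Tg$ is strongly monotone. It makes $g$ bi-Lipschitz. No sign condition is placed on $g$.

**LEMMA 1.** *$M$ is monotonizable if and only if it is a P-matrix and has an admissible mapping on $K$. If $M$ is a P-matrix, every admissible $g$ on $K$ is a face-preserving homeomorphism of $K$ onto itself, and for some $\Lambda\ge1$*

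$$\Lambda^{-1}x_i\le g_i(x)\le\Lambda x_i\qquad(x\in K,\ 1\le i\le n).\tag{6}$$

**Proof.** Suppose that (1) holds for a face-preserving homeomorphism $g$. For $z\ne0$, the vector $\gamma=g(z^+)-g((-z)^+)$ has the same signs as $z$, and $\langle Mz,\gamma\rangle>0$. Hence $M$ is a P-matrix. In particular $M$ is invertible, so (1) implies (ii).

Conversely, let $M$ be a P-matrix and let $g$ be admissible on $K$. By induction on $n$, applied to principal submatrices, $g$ maps each facet onto itself and preserves supports there. For $n=1$ this only says that $g(0)=0$. Since $g$ is one to one, the connected set $g(\operatorname{int}K)$ misses $\partial K$.

Let $x'$ lie in the relative interior of the facet $\{x_1=0\}$. The vector $z=M^{-1}e_1$ has $z_1>0$, so $x=x'+sz$ is interior to $K$ for small $s>0$. By (ii),

$$s\,g_1(x)=\langle M(x-x'),g(x)-g(x')\rangle>0.$$

The other coordinates of $g(x)$ are positive by continuity. Thus $g(\operatorname{int}K)$ meets $\operatorname{int}K$, and is therefore contained in it. It follows that $g(x)\in F(x)$ for all $x\in K$.

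Condition (ii) implies (1), so the surjectivity theorem applies to a multiple of $g$. Finally, $g$ and $g^{-1}$ are Lipschitz and preserve the facet $\{x_i=0\}$, whose distance from $x$ is $x_i$. This gives (6). □

**COROLLARY 1.** *If $M$ is monotonizable, so is $M^T$.*

**Proof.** If $g$ is admissible for $M$, then $g^{-1}$ is admissible for $M^T$. □

The next lemma shows that neither the interior nor the facets can obstruct the construction of $g$.

**LEMMA 2.** *Let $M$ be a P-matrix of order $n\ge2$. Every admissible mapping on the union of the faces of dimension at most $n-2$ extends to an admissible mapping on $K$.*

**Proof.** We begin with a one-point extension in the manner of [13]. Let $\Gamma\subset\mathbb R^{2n}$ be nonempty, with $Q_\varepsilon(\xi-\xi')\ge0$ for all $\xi,\xi'\in\Gamma$. Let $x\in\mathbb R^n$, and let $Y$ be a subspace of $\mathbb R^n$. Suppose that

$$\text{for each }\bar\xi\in\operatorname{conv}\Gamma\text{ there is }y\in Y\text{ with }Q_\varepsilon(\bar\xi-(x,y))\ge0.\tag{7}$$

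Then a single $y\in Y$ satisfies $Q_\varepsilon(\xi-(x,y))\ge0$ for all $\xi\in\Gamma$. Indeed, for a convex combination $\bar\xi=\sum\lambda_a\xi_a$ of points of $\Gamma$,

$$\sum_a\lambda_aQ_\varepsilon(\xi_a-(x,y))=Q_\varepsilon(\bar\xi-(x,y))+\tfrac12\sum_{a,b}\lambda_a\lambda_bQ_\varepsilon(\xi_a-\xi_b).$$

The functions $y\mapsto-Q_\varepsilon(\xi-(x,y))$ are convex and have compact sublevel sets. The assertion follows from (7), (A) and compactness.

We now adjoin the facets one at a time. Suppose that $g$ is admissible on a union of faces which includes all those of dimension at most $n-2$, and that the facet $\{x_i=0\}$ is to be added. Apply Lemma 1 on each face already present. It gives $\Lambda$ such that every point $(\bar x,\bar y)$ of the graph $\Gamma$ satisfies

$$\Lambda^{-1}\bar x_i\le\bar y_i\le\Lambda\bar x_i,\qquad \bar x_i\ge0.\tag{8}$$

These inequalities persist when we adjoin points with $\bar x_i=\bar y_i=0$, and when we take convex hulls.

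Let $I$ be the complement of $\{i\}$. Block elimination gives a vector $b\in\mathbb R^I$ such that

$$(Mz)_i=sz_i+\langle b,(Mz)_I\rangle\quad\text{for all }z,\qquad s=\det M/\det M_{II}>0.$$

Let $x$ lie in the new facet and take $Y=\{y:y_i=0\}$. Given $(\bar x,\bar y)$ satisfying (8), put

$$z=\bar x-x,\qquad\gamma_i=\bar y_i,\qquad\gamma_I=(Mz)_I-\gamma_ib,\qquad y=\bar y-\gamma.$$

Then $y\in Y$ and $z_i=\bar x_i$. Moreover,

$$\langle Mz,\gamma\rangle=\|(Mz)_I\|^2+sz_i\gamma_i\ge\|(Mz)_I\|^2+s\Lambda^{-1}z_i^2\ge c_1\|z\|^2,$$

and $\|\gamma\|\le c_2\|z\|$, where $c_1,c_2>0$ depend only on $M$ and $\Lambda$.

After decreasing $\varepsilon$ once, we therefore have (7), however many points of the facet have already been adjoined. Zorn's lemma extends $g$ to the whole facet. At each new point only the $i$-th coordinate vanishes, so (i) is preserved.

When all facets have been added, we treat the interior in the same way, with $Y=\mathbb R^n$ and $\gamma=Mz$. □

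For a P-matrix and $i\ne j$ put

$$t_{ij}=\sqrt{m_{ii}m_{jj}}+\sqrt{m_{ii}m_{jj}-m_{ij}m_{ji}}.$$

**THEOREM 2.** *A matrix of order at most two is monotonizable if and only if it is a P-matrix. A matrix of order three is monotonizable if and only if it is a P-matrix and*

$$\max\big(m_{12}^+m_{23}^+m_{31}^+,\ m_{21}^+m_{32}^+m_{13}^+\big)<t_{12}t_{23}t_{31}.\tag{9}$$

*In every order, a monotonizable matrix satisfies*

$$m^+_{i_1i_2}m^+_{i_2i_3}\cdots m^+_{i_li_1}<t_{i_1i_2}t_{i_2i_3}\cdots t_{i_li_1}\tag{10}$$

*for all distinct indices $i_1,\dots,i_l$ with $l\ge2$.*

**Proof.** By Lemma 1 we may assume throughout that $M$ is a P-matrix. For $n=1$ take $g=\mathrm{Id}$. For $n=2$ apply Lemma 2 to the mapping $0\mapsto0$.

Let $r_1,\dots,r_n>0$ and $D=\operatorname{diag}(r_i^2)$. For $i\ne j$ and $z=s_ie_i-s_je_j$,

$$\langle Mz,Dz\rangle=r_i^2m_{ii}s_i^2+r_j^2m_{jj}s_j^2-(r_i^2m_{ij}+r_j^2m_{ji})s_is_j.\tag{11}$$

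Put $\mu=\sqrt{m_{ii}m_{jj}}$, $\alpha=m_{ij}r_i/r_j$, $\beta=m_{ji}r_j/r_i$ and $t=t_{ij}$. The form (11) is positive for all nonzero $(s_i,s_j)\ge0$ exactly when $\alpha+\beta<2\mu$. Now

$$\alpha\beta=m_{ij}m_{ji}=t(2\mu-t)<t^2,\qquad(t-\alpha)(t-\beta)=t(2\mu-\alpha-\beta).$$

In particular $\alpha$ and $\beta$ cannot both exceed $t$. So $\alpha+\beta<2\mu$ is equivalent to $\alpha<t$ and $\beta<t$. Taken over all pairs, this condition reads

$$m_{ij}^+r_i<t_{ij}r_j\qquad(i\ne j).\tag{12}$$

Suppose that $M$ is monotonizable by $g$. Since $g$ restricts to a homeomorphism of each coordinate ray, there is $s_i>0$ with $m_{ii}s_i\,g_i(s_ie_i)=1$. Define $r_i>0$ by $g(s_ie_i)=r_i^2s_ie_i$, so that $r_i^2m_{ii}s_i^2=1$. By (1) and (11),

$$0<\langle M(s_ie_i-s_je_j),\,g(s_ie_i)-g(s_je_j)\rangle=2-(\alpha+\beta)/\mu.$$

Thus (12) holds, and multiplication around a cycle gives (10). This includes (9).

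Conversely, let $n=3$ and assume (9). Since $m_{ij}m_{ji}<t_{ij}^2$, inequality (10) holds for every cycle. Choose numbers $a_{ij}>m_{ij}^+/t_{ij}$ whose products around cycles are still less than $1$. Let $r_j$ be the largest product of these numbers along a path ending at $j$, the empty path counting as $1$. Then $r_j\ge a_{ij}r_i$, which gives (12).

By (11) and homogeneity, $x\mapsto Dx$ is admissible on the union of the three coordinate rays. Lemmas 2 and 1 finish the proof. □

**EXAMPLES.** For $a\ge0$ consider the P-matrices

$$A_a=\begin{pmatrix}1&0&a\\a&1&0\\0&a&1\end{pmatrix},\qquad B_a=\begin{pmatrix}1&0&a\\-a&1&0\\0&-a&1\end{pmatrix}.$$

They differ only by a change of sign of the second coordinate, and all $t_{ij}$ equal $2$. By Theorem 2, $A_a$ is monotonizable exactly when $a<2$. On the other hand, $B_a$ is monotonizable for every $a$, although two of its eigenvalues have real part $1-a/2$.

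In order four, (10) is no longer sufficient. The P-matrix

$$\begin{pmatrix}1&0&2&0\\0&1&2&0\\0&0&1&2\\1&1&0&1\end{pmatrix}$$

satisfies (10), since its only nonzero cycles have length three and product $4<8$. Place $e_1+e_2$, $e_3$ and $e_4$ at the vertices of a triangle with unit weights, and take $q=0$. This is a subsolution, and it violates (4) for every $\rho<1$.

A matrix $M$ is *D-stable* if, for every positive diagonal $D$, all eigenvalues of $DM$ have positive real part. Diagonally stable matrices are D-stable. Cain's theorem [3], specialized to P-matrices of order three, says that D-stability is equivalent to

$$\det M<\big(\sqrt{m_{11}\Delta_1}+\sqrt{m_{22}\Delta_2}+\sqrt{m_{33}\Delta_3}\big)^2,\tag{13}$$

where $\Delta_i$ is the principal minor complementary to $m_{ii}$.

**COROLLARY 2.** *A P-matrix $M$ of order three is D-stable if and only if $\Theta M\Theta$ is monotonizable for every diagonal matrix $\Theta$ with diagonal entries $\pm1$.*

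**Proof.** Put $\alpha=m_{12}m_{23}m_{31}$, $\beta=m_{21}m_{32}m_{13}$ and $\tau=t_{12}t_{23}t_{31}$. These numbers are unchanged by $\Theta$, and a cycle with positive product can be made entrywise positive by a suitable $\Theta$. By Theorem 2, the stated condition means $\max(\alpha,\beta)<\tau$.

This inequality and (13) are invariant under positive row scaling, so assume that all $m_{ii}=1$. Put $\sigma_i=\sqrt{\Delta_i}$ and $\tau'=\prod(1-\sigma_i)$. Then

$$\tau=\prod(1+\sigma_i),\qquad\alpha\beta=\tau\tau'<\tau^2,\qquad\det M=\alpha+\beta-2+\sum\sigma_i^2.$$

Consequently

$$(\tau-\alpha)(\tau-\beta)=\tau(\tau+\tau'-\alpha-\beta)=\tau\Big[\Big(\sum\sigma_i\Big)^2-\det M\Big].$$

Since $\alpha$ and $\beta$ cannot both exceed $\tau$, the two inequalities are equivalent. □

We return to matrices of arbitrary order. A P-matrix $M$ is *hidden Minkowski* if $MX=Y$, where $X$ and $Y$ have nonpositive off-diagonal entries and $X^Tu+Y^Tv>0$ for some $u,v\ge0$. The class goes back to Mangasarian [12] and Pang [15].

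By the theorems of Pang and Chandrasekaran [16] and of Morris and Lawrence [14], a P-matrix $M$ is hidden Minkowski if and only if there is a vector $p$ with

$$(M_{II}^T)^{-1}p_I>0\qquad\text{for every nonempty }I\subset\{1,\dots,n\}.\tag{14}$$

For example, $B_a$ satisfies (14) with $p=(1,1,1+a+a^2)$.

The next proof glues convex functions by a regularized maximum, a device associated with Richberg [17]. Smoothed extrema of affine functions with graded offsets are used to meet boundary conditions on an orthant in [7].

**THEOREM 3.** *Let $M$ be a hidden Minkowski matrix. There is a strongly convex function $\varphi$ on $K$, positively homogeneous of degree two and with Lipschitz gradient, such that $g=(M^T)^{-1}\nabla\varphi$ is admissible. Consequently $M$ and $M^T$ are monotonizable.*

**Proof.** Condition (ii) holds for every such $\varphi$, because $M^Tg=\nabla\varphi$. What must be arranged is

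$$\langle\nabla\varphi(x),M^{-1}e_i\rangle=0\qquad\text{whenever }x_i=0.\tag{15}$$

We use induction on $n$ among the P-matrices satisfying (14).

*Step 1. The Schur complements.* Let $I$ be an index set with complement $J$. Let $\pi^I$ be the vector in (14), extended by zeros, with $\pi^\emptyset=0$. Put

$$r^I=p-M^T\pi^I,\qquad \ell_I(x)=\langle\pi^I,Mx\rangle=\langle p,x\rangle-\langle r^I,x\rangle.$$

The vector $r^I$ vanishes on $I$. Let $S=M_{JJ}-M_{JI}M_{II}^{-1}M_{IJ}$, with $S=M$ if $I$ is empty. For nonempty $J'\subset J$, eliminating the coordinates in $I$ from the equations that define $\pi^{I\cup J'}$ gives

$$S_{J'J'}^T\,\pi^{I\cup J'}_{J'}=r^I_{J'}.$$

Thus the P-matrix $S$ satisfies (14) with the vector $r^I_J$. Taking $J'=\{j\}$, we see that $r^I_j>0$ for every $j\in J$.

For nonempty $I$, let $\varphi_S$ be the function on $\mathbb R^J_+$ supplied by induction, with $\varphi_S=0$ if $J$ is empty. Define

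$$\chi_I(x)=\|(Mx)_I\|^2+\varphi_S(x_J).$$

The mapping $x\mapsto((Mx)_I,x_J)$ is a linear isomorphism. Hence $\chi_I$ is strongly convex on $K$, homogeneous of degree two, positive away from $0$, and has Lipschitz gradient.

For $i\in J$, the vector $z=M^{-1}e_i$ satisfies $(Mz)_I=0$ and $z_J=S^{-1}e_i$. Therefore $\ell_I(z)=0$ and, by induction, $\chi_I$ satisfies (15) for every $i\notin I$.

*Step 2. Separation of the faces.* Choose $A\ge1$ such that $r_j^{I\setminus\{i\}}\le Ar_j^I$ for all $I$, all $i\in I$ and all $j\notin I$. Put

$$\theta=\frac1{2A+2},\qquad c_I=1+\theta^{|I|},\qquad\Sigma=\{x\in K:\langle p,x\rangle=1\}.$$

On $\Sigma$ we have $\ell_I\le1$, with equality for $I=\{1,\dots,n\}$. So the maximum of $c_I\ell_I$ over nonempty $I$ exceeds $1$. We claim that, if $x\in\Sigma$ and $x_i=0$, no set $I$ containing $i$ attains this maximum.

Suppose that such an $I$ does attain it. Put $l=|I|$ and $I'=I\setminus\{i\}$. From $c_I\ell_I(x)>1$ we get $\langle r^I,x\rangle\le\theta^l$. Since $x_i=0$, it follows that $\langle r^{I'},x\rangle\le A\theta^l$. Thus $\ell_{I'}(x)\ge1-A\theta^l>0$, so $I'$ is nonempty, and

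$$c_{I'}\ell_{I'}(x)\ge(1+\theta^{l-1})(1-A\theta^l)\ge1+\theta^{l-1}-2A\theta^l=1+2\theta^l>c_I\ell_I(x).$$

This contradiction proves the claim.

For nonempty $I$ and $\eta>0$ put

$$\psi_I=(c_I\ell_I^+)^2+\eta\chi_I.$$

This function has all the properties established for $\chi_I$ in Step 1. By the claim, compactness of $\Sigma$ and homogeneity, we can fix $\eta$ so small that

$$(1+\eta)\psi_I(x)<\max_{I'}\psi_{I'}(x)\qquad\text{if }x\in K\setminus\{0\},\ i\in I,\ x_i=0.\tag{16}$$

*Step 3. Gluing.* Let $\nu$ be a smooth probability density supported in $[1,1+\eta]$. For a family $u=(u_I)$ of positive numbers, indexed by the nonempty sets $I$, define

$$m(u)=\int\max_I(s_Iu_I)\prod_I\nu(s_I)\,ds_I.$$

The substitution $v_I=s_Iu_I$ shows that $m$ is smooth. It is homogeneous of degree one, and $\partial m/\partial u_I=0$ wherever $(1+\eta)u_I<\max_{I'}u_{I'}$.

Put $\varphi(0)=0$ and $\varphi(x)=m\big((\psi_I(x))_I\big)$ for $x\ne0$. The functions $s_I\psi_I$ are strongly convex with a common constant. Maxima and averages preserve this property, so $\varphi$ is strongly convex. Its gradient

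$$\nabla\varphi=\sum_I\frac{\partial m}{\partial u_I}\,\nabla\psi_I$$

is locally Lipschitz on $K\setminus\{0\}$ and homogeneous of degree one. It is therefore Lipschitz on $K$, with $\nabla\varphi(0)=0$.

Finally let $x\ne0$ and $x_i=0$. If $i\in I$, then $\partial m/\partial u_I=0$ by (16). If $i\notin I$, then $\langle\nabla\psi_I(x),M^{-1}e_i\rangle=0$ by Step 1. This proves (15). The last assertion of the theorem follows from Lemma 1 and Corollary 1. □

**COROLLARY 3.** *Let $M$ be a hidden Minkowski matrix. There are a face-preserving bi-Lipschitz homeomorphism $g$ of $K$ and a strongly convex function $\Psi$ on $K$ with Lipschitz gradient, both independent of $q$, such that $x$ solves $(\mathrm{C.P.})_q$ if and only if $g(x)$ minimizes $\Psi(y)+\langle q,y\rangle$ over $y\ge0$.*

**Proof.** Take $\varphi$ and $g$ from Theorem 3, and put

$$\Psi(y)=\max_{x\in K}\big(\langle Mx,y\rangle-\varphi(x)\big).$$

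For $y\in K$, the point $x=g^{-1}(y)$ satisfies $\nabla\varphi(x)=M^Ty$, so it is the unique maximizer. Thus $\nabla\Psi=Mg^{-1}$ on $K$, and this mapping is Lipschitz and strongly monotone by (ii). The optimality condition at $g(x)$ is $Mx+q\in N(g(x))=N(x)$. □

**COROLLARY 4.** *There is a monotonizable matrix of order three which is not diagonally stable, not hidden Minkowski, and not the transpose of a hidden Minkowski matrix.*

**Proof.** Take

$$M=\begin{pmatrix}1&1&1/2\\-8&1&1\\1&-8&1\end{pmatrix}.$$

Its principal minors of order two are $9$, $9$ and $1/2$, and $\det M=99/2$. So $M$ is a P-matrix. It satisfies (9), whose left side is $1$.

Since $(6+1/\sqrt2)^2<99/2$, inequality (13) fails, and $M$ is not diagonally stable. Applied to the sets with two elements, (14) would require $p_1<p_2<p_3<p_1$. For $M^T$ it would require the reverse chain. Both are impossible. □

**REMARK.** If a monotonizable matrix is not diagonally stable, no admissible $g$ is differentiable at the vertex of $K$. Otherwise $\lim_{s\downarrow0}g(sx)/s$ would be linear and admissible, hence a positive diagonal matrix.
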